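# What the Iterates of the Distributed Kaczmarz Algorithm Reveal about the Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed Kaczmarz algorithm solves a linear system whose $k$ equations are held separately by the vertices of a tree. We ask what its exact output reveals about those equations. For almost every complex system with linearly independent rows, the pooled estimates from $k+1$ iterations determine the set of equations held by the non-leaf vertices. This is true on every known weighted tree, for almost every known choice of relaxation parameters and for every known common parameter other than 2. In the same setting we describe exactly what is revealed about the leaves: all $k$ equations are determined if and only if no two leaves are siblings. For real systems, recovery of the non-leaf equations holds under a condition on the tree and can fail without it. Finally, if the parameters are run at two known scalings, an explicit procedure recovers the non-leaf equations of almost every real or complex system with independent rows, without knowledge of the network.

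## 1. Introduction

Kaczmarz's method [7] solves a $k\times d$ linear system $Ax=b$ by visiting one equation at a time. If the current equation is $a_v^*x=b_v$ with $\|a_v\|=1$, the estimate is updated by

$$x\longmapsto x+\omega_v(b_v-a_v^*x)a_v, \tag{1}$$

where $\omega_v>0$ is a relaxation parameter. Hegde, Keinert and Weber [5] placed the equations at the vertices of a rooted tree. Estimates travel from the root to the leaves and are averaged on the way back. Borgard et al. [1] gave each vertex its own parameter and proved convergence for parameters that may exceed 2 on certain subnetworks, notably on groups of sibling leaves.

One motivation given in [1] is that the equations may be private. They are never transmitted, and an iteration outputs a single vector averaged over all branches. We ask whether this hides them. Can the equations be recovered from the outputs alone?

### 1.1. Main Results

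Throughout, the rows of $A$ are linearly independent and arithmetic is exact. The observer sees the pooled estimates and no other message. The parameters may be arbitrarily large, and the iteration need not converge.

Our main result (Theorem 3.6) is that, for almost every complex system, $k+1$ iterations determine the equations of all non-leaf vertices, together with their arrangement in the tree. The tree and weights are arbitrary, and the parameters must satisfy a separation condition (Definition 1). The condition holds for almost every parameter vector and for every common parameter $\omega\ne2$. In the latter case, if the weights are rational, the observer need not know the tree or the weights.

Under the same hypotheses, we identify exactly which information about the leaves is revealed (Theorem 4.2). For a given network, all equations are determined precisely when no two leaves are siblings (Corollary 4.3).

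Theorems 3.6 and 4.2 also hold for real systems if the subtree at each non-root vertex has at least as many leaves as non-leaves. Some such condition is necessary. If a root carries at least eight strings of two vertices, generic real equations are determined. With strings of three vertices they are not (Proposition 6.1).

Theorem 3.6 is a uniqueness statement and does not give an efficient algorithm on general trees. We obtain one when the parameters are run at two known scalings (Theorem 5.1). It applies to almost every real or complex system, with unknown and unrestricted tree, weights and parameters.

### 1.2. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The tree has vertex set $\mathcal V$, with $2\le k=|\mathcal V|\le d$, and root $r$. Its leaves form the set $\mathcal L$, and the vertices of $\mathcal I=\mathcal V\setminus\mathcal L$ are called *interior*. We write $u\prec v$ if $u$ is a proper ancestor of $v$, and put $T_c=\{v:c\preceq v\}$.

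The weights are positive numbers $p_v$ such that $p_r=1$ and each interior $p_u$ is the sum of the weights of the children of $u$. In the notation of [1], $p_v=w(r,v)$. A *design* consists of a tree, weights, and parameters $\omega_v>0$. A *system* is a pair $(A,b)$ whose rows $a_v^*$ are linearly independent unit vectors. We set

$$\theta_v=p_v\omega_v,\qquad E_v=a_va_v^*,\qquad G=AA^*,\qquad V=\operatorname{span}\{a_v:v\in\mathcal V\}.$$

For $S\subseteq\mathcal V$, the coordinate subspace $\mathbb F^S$ has basis $(e_v)_{v\in S}$, and $N_S$ is the corresponding principal submatrix of a matrix $N$. For a subspace $Y$, let $N|Y$ be the form $(z,y)\mapsto z^*Ny$ on $Y$, and put

$$\ker(N|Y)=\{y\in Y:z^*Ny=0\text{ for all }z\in Y\},\qquad \nu(N|Y)=\dim\ker(N|Y).$$

Subspaces $Y$ and $Z$ are *$N$-orthogonal* if $y^*Nz=z^*Ny=0$ for all $y\in Y$ and $z\in Z$.

"Almost every" refers to surface measure for the rows and Lebesgue measure for $b$. The map from $A$ to the entries of $G$ above the diagonal is a submersion. Hence a property of almost every Hermitian $G$ with unit diagonal holds for almost every $A$. We repeatedly use the fact that a matrix depending polynomially on real variables attains its largest rank almost everywhere. Our exceptional sets are countable unions of semialgebraic sets, so Fubini's theorem applies to them.

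### 1.3. The Algorithm and the Observer

An iteration gives the estimate $x^{(n)}$ to the root. Each vertex $v$ applies (1) to its input and passes the result $x_v^{(n)}$ to its children. The next pooled estimate is

$$x^{(n+1)}=\sum_{\ell\in\mathcal L}p_\ell\,x_\ell^{(n)}.$$

We denote the linear part of this affine map by $P$, or by $P^\omega$ when the parameters vary.

The initial vector $x^{(0)}$ is fixed and known. The observer also knows a countable family $\mathfrak D$ of designs on $k$ vertices that contains the true one. The family may consist of a single design.

**Definition 1.** The family $\mathfrak D$ is *separated* if the following conditions hold.

1. Any two vertices with the same $\theta$, in the same or different designs, have the same $\omega$, and hence the same $p$.
2. If $u\prec v$ and $\theta_u=\theta_v$, then $\omega_u\ne2$.
3. The values of $\theta$ admit a linear order $\trianglelefteq$ such that $u\preceq v$ implies $\theta_u\trianglelefteq\theta_v$.

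A single design with pairwise distinct $\theta_v$ is separated: list the vertices with ancestors first. Any countable family in which all parameters equal one number $\omega\neq2$ is also separated: order the values of $\theta$ decreasingly.

**Definition 2.** The iterates *generically determine* a quantity if, after a null set of systems is discarded for each design in $\mathfrak D$, any two pairs (design, system) producing the same $x^{(1)},\dots,x^{(k+1)}$ give that quantity the same value.

Equivalently, some function of the iterates returns the quantity for almost every system.

### 1.4. Substructures of a Network

The *skeleton* of a system on a design is the rooted tree $\mathcal I$ with each vertex labelled by $(p_u,\omega_u,E_u)$, taken up to isomorphism of labelled trees. The skeleton and one solution $x^S$ give the hyperplane $\{x:E_u(x-x^S)=0\}$ of every interior equation.

A *forest* is a set $F\subseteq\mathcal V\setminus\{r\}$ that contains all descendants of its elements. It is the disjoint union of the subtrees $T_c$ over its minimal elements $c$, which we call its *roots*.

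A tree is *leafy* if $|T_c\cap\mathcal L|\ge|T_c\cap\mathcal I|$ for every $c\ne r$. Every tree in which no vertex has exactly one child is leafy, as are all the networks in the experiments of [1].

### 1.5. Related Work

The closest work we know is that of Liu, Wu, Manchester and Shi [8] on linear solvers that combine consensus with projection. They show that an eavesdropper who sees the states of all nodes recovers all equations for almost every initial condition, and they establish partial loss of privacy to local eavesdroppers. El Mrini, Cyffers and Bellet [3] reconstruct the data of distant nodes in gossip averaging, where the observations are linear in the unknown data. A solver designed to protect the equations appears in [4].

Here only one averaged sequence is observed, and the unknown rows enter through products of noncommuting operators. We know of no earlier identifiability theorem for the tree algorithm or for the related string-averaging method [2].

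Several of our tools are classical. Lemma 2.1 is a vertex-indexed version of the SOR representation in [1, 5, 9], and Lemma 2.2 is a standard Krylov argument. The form associated with $(I-P)^{-1}$ goes back to Wall's work on isometries [10]. The matrix $M^{-*}M$ used in Section 3 is the cosquare from the theory of congruence [6].

## 2. The Iteration Operator

In this section we reduce the problem to one about a matrix. Define $M\in\mathbb F^{\mathcal V\times\mathcal V}$ by

$$M_{vv}=1/\theta_v,\qquad M_{vu}=G_{vu}/p_u\ \text{ if }u\prec v,\qquad M_{vu}=0\ \text{ otherwise}. \tag{2}$$

When ancestors are listed first, $M$ is lower triangular with positive diagonal.

**Lemma 2.1.** *We have $P=I-A^*M^{-1}A$. The restriction of $I-P$ to $V$ is invertible, and its inverse $W$ satisfies $a_u^*Wa_v=M_{uv}$.*

*Proof.* Take $b=0$ and input $x$. The output of vertex $v$ is $x-\sum_{u\preceq v}\gamma_ua_u$, where

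$$\gamma_v=\omega_v\,a_v^*\Big(x-\sum_{u\prec v}\gamma_ua_u\Big). \tag{3}$$

With $z_v=p_v\gamma_v$, this says $Mz=Ax$. Pooling gives $Px=x-A^*z$, which is the first formula. It implies $(I-P)A^*G^{-1}M=A^*$. Thus $WA^*=A^*G^{-1}M$ and $AWA^*=M$. ∎

**Lemma 2.2.** *For any design and almost every system, $V$, $P$ and the solution set can be computed from $x^{(0)},\dots,x^{(k+1)}$ alone. Conversely, $P$ and the solution set determine all iterates.*

*Proof.* Let $x^S$ be the solution nearest to $x^{(0)}$. Then $x^{(n)}-x^S=P^n(x^{(0)}-x^S)$, which proves the converse. The differences $\Delta_n=x^{(n)}-x^{(n+1)}$ satisfy

$$\Delta_n=A^*(I-M^{-1}G)^nz,\qquad z=M^{-1}(Ax^{(0)}-b).$$

Hence $\Delta_0,\dots,\Delta_{k-1}$ form a basis of $V$ exactly when $z$ is cyclic for $M^{-1}G$. Since $\det M$ is constant, this is the nonvanishing of a polynomial in $G$ and $z$.

To see that the polynomial is nonzero, list ancestors first and take $G$ tridiagonal with no zero on its superdiagonal. For every $\mu\in\mathbb C$, the matrix $G-\mu M$ is tridiagonal with the same superdiagonal, so its nullity is at most one. Therefore $M^{-1}G$ has a cyclic vector.

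For fixed $A$, the map $b\mapsto z$ is an affine bijection, so we obtain a basis for almost every system. Then $P\Delta_n=\Delta_{n+1}$ gives $P$ on $V$, and $P=I$ on $V^\perp$. The solution set is $x^{(0)}-W\Delta_0+V^\perp$. ∎

## 3. Interior Equations

We prove Theorem 3.6 through five lemmas. In this section $\mathfrak D$ is separated and, if $\mathbb F=\mathbb R$, all its trees are leafy. In the lemmas we fix a design in $\mathfrak D$, let $G$ range over Hermitian matrices with unit diagonal, and define $M$ by (2).

The plan is to remove vertices from the top. The row at the root of a subtree is a null vector of an explicit form on that subtree. The difficulty is to tell which directions belong to which subtree. We use the fact that inner products between different subtrees occur in $G$ but not in $M$.

For a forest $F$, put

$$\Gamma_F=M_F^{-*}M_F,\qquad R_F=\ker(M_F-M_F^*),\qquad U_F=\{y\in\mathbb F^F:z^*My=0\text{ for all }z\in R_F\}.$$

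We abbreviate the subscript $T_c$ to $c$. Since $M_F$ is block diagonal, $\Gamma_F$, $R_F$ and $U_F$ are direct sums over the roots of $F$.

Each summand of an $M$-orthogonal decomposition $\mathbb F^F=Y\oplus Z$ is $\Gamma_F$-invariant. Indeed, $Y=\{y\in\mathbb F^F:z^*M^*y=0\text{ for all }z\in Z\}$ by dimension, and $z^*M^*\Gamma_Fy=z^*My$.

**Lemma 3.1.** *For almost every $G$ the following hold.*

1. *Every $R_F$ is contained in $\mathbb F^{\mathcal L}$. For interior $c\neq r$ we have $R_c\subseteq R_{T_c\setminus\{c\}}$, and $R_c=0$ if $T_c$ has only one leaf.*
2. *There is an $M$-orthogonal decomposition $\mathbb F^F=U_F\oplus R_F$, and $e_u\in U_F$ for every interior $u\in F$.*

*Proof.* We prove (1) from the leaves upward. For a leaf, $R_\ell=\mathbb Fe_\ell$. For interior $c\ne r$, put $F=T_c\setminus\{c\}$ and $J=M_F-M_F^*$. Then

$$M_c=\begin{pmatrix}1/\theta_c&0\\ \kappa&M_F\end{pmatrix},\qquad \kappa=(G_{vc}/p_c)_{v\in F}, \tag{4}$$

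and $\kappa$ varies independently of $M_F$. A vector $(\alpha,y)$ lies in $R_c$ exactly when $\kappa^*y=0$ and $\alpha\kappa+Jy=0$.

If $R_F\ne0$, almost every $\kappa$ lies outside the range $R_F^\perp$ of $J$. Then $\alpha=0$, and $R_c=R_F\cap\kappa^\perp$ has dimension $\dim R_F-1$. For a leafy tree this is the only case, since inductively

$$\dim R_F=|T_c\cap\mathcal L|-|T_c\cap\mathcal I|+1\ge1.$$

If $R_F=0$, we therefore have $\mathbb F=\mathbb C$. By polarization, $\kappa^*J^{-1}\kappa\ne0$ for almost every $\kappa$, and this forces $R_c=0$. All assertions in (1) follow.

On $\mathbb F^{\mathcal L}$ the form $M$ is diagonal and positive. Hence $U_F\cap R_F=0$, and the two spaces have complementary dimensions. They are $M$-orthogonal because $M_Fz=M_F^*z$ for $z\in R_F$. For such $z$ and interior $u\in F$, we get $z^*Me_u=\overline{e_u^*Mz}=0$, since $M_{u\ell}=0$ for every leaf $\ell$. ∎

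It follows that $M$ and $M-M^*$ are nondegenerate on $U_F$, and that $\Gamma_F$ acts on $U_F$ without the eigenvalue 1. Moreover, $U_F=0$ exactly when $F$ has no interior vertex.

For any subspace $Y$, define

$$Y^\circ=\{y\in Y:z^*My=0\text{ for all }z\in\ker((M-M^*)|Y)\}.$$

If $U_F\subseteq Y\subseteq\mathbb F^F$, then $Y=U_F\oplus(R_F\cap Y)$. The second summand is $\ker((M-M^*)|Y)$, and $M$ is positive definite on it. Thus

$$U_F\subseteq Y\subseteq\mathbb F^F\quad\Longrightarrow\quad Y^\circ=U_F. \tag{5}$$

**Lemma 3.2.** *For almost every $G$, the vector $e_c$ is cyclic for $\Gamma_c$ on $U_c$ for every interior $c\ne r$. For every forest $F$, the space $U_F$ has only finitely many $\Gamma_F$-invariant subspaces $Y$, and each is the direct sum of the spaces $Y\cap U_c$ over the roots $c$ of $F$.*

*Proof.* For fixed $\lambda\ne1$, the polynomial $\det(M_c-\lambda M_c^*)$ is nonzero at $G=I$. Disjoint subtrees involve disjoint entries of $G$. So for almost every $G$, their matrices $\Gamma_c$ have no common eigenvalue other than 1.

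It follows that if the roots of a forest satisfy the first assertion, then every complex eigenvalue $\lambda\ne1$ of $\Gamma_F$ has geometric multiplicity one. This gives finiteness of the set of invariant subspaces, and disjointness of the spectra gives their splitting.

We prove the first assertion by induction, using (4). If $e_c$ is not cyclic, its cyclic subspace and $R_c$ span a proper invariant subspace of $\mathbb F^{T_c}$. The quotient has an eigenvalue $\lambda\ne1$. Hence there is a complex row vector $\phi\ne0$ with $\phi\Gamma_c=\lambda\phi$ and $\phi e_c=0$.

Write $\phi=z^*M_c^*$. Since $M_c^*e_c=e_c/\theta_c$, we have $z=(0,z_F)$. The eigenvalue equation becomes

$$z_F^*(M_F-\lambda M_F^*)=0,\qquad z_F^*\kappa=0.$$

By induction, the first equation confines $z_F\neq0$ to finitely many lines that do not depend on $\kappa$. The second then fails for almost every $\kappa$. ∎

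For an interior vertex $q$ of any design in $\mathfrak D$, define

$$N^q=M+(\omega_q-1)M^*-G/p_q.$$

If $q$ belongs to the design under consideration, then (2) gives

$$z^*N^qe_q=0\qquad\text{for all }z\in\mathbb F^{T_q}. \tag{6}$$

**Lemma 3.3.** *For almost every $G$ and every $q$, the following hold.*

1. *For $S\subseteq\mathcal V$, the nullity of $N^q_S$ is at most one. It is zero unless $\theta_v=\theta_q$ for some $v\in S$.*
2. *For interior $c\ne r$, we have $\nu(N^q|U_c)\le1$. This nullity is zero unless $\theta_v=\theta_q$ for some $v\in T_c$.*

*Proof.* (1) It suffices to exhibit one such $G$. The diagonal entries of $N^q$ are $\omega_q(1/\theta_v-1/\theta_q)$. List $Z=\{v\in S:\theta_v=\theta_q\}$ with ancestors first. Take the off-diagonal entries of $G$ nonzero exactly between consecutive members of $Z$. Then $N_S^q$ is the direct sum of an invertible diagonal matrix and the tridiagonal matrix $N^q_Z$.

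For consecutive $u,v\in Z$, the entry $N^q_{uv}$ is $-G_{uv}/p_q$ if $u,v$ are incomparable. If $u\prec v$, it is $(\omega_q-2)G_{uv}/p_q$, by Definition 1(1). In both cases it is nonzero, by Definition 1(2). This proves (1). The argument uses no hypothesis on the tree or the field.

(2) If $T_c$ has one leaf, then $U_c=\mathbb F^{T_c}$ and (1) applies. Otherwise write $U_c=\mathbb F^S\oplus\Lambda$, where $S=T_c\cap\mathcal I$ and $\Lambda\subseteq\mathbb F^{T_c\cap\mathcal L}$. The vector $y=(\theta_\ell G_{\ell c})_{\ell\in T_c\cap\mathcal L}$ belongs to $\Lambda$, because $z^*My=p_cz^*Me_c=0$ for $z\in R_c$. For almost every $G$, it has at least two nonzero coordinates.

There is a Hermitian matrix $H$ with zero diagonal, supported on the leaves of $T_c$, that is nondegenerate on $\Lambda$. If $\dim\Lambda=1$, use a single pair of entries $H_{\ell\ell'}=y_\ell\overline{y_{\ell'}}\ne0$ and $H_{\ell'\ell}=\overline{H_{\ell\ell'}}$. If $\dim\Lambda=m\ge2$, choose $m$ leaves whose coordinates form a coordinate system on $\Lambda$, and use $\mathbf 1\mathbf 1^*-I$ on them.

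Replace $G$ by $G+\tau H$. This leaves $M$, $U_c$ and $\Lambda$ unchanged, and changes $N^q|U_c$ only by adding $-\tau H/p_q$ to its $\Lambda$ block. As $\tau\to\infty$, that block becomes invertible and its Schur complement tends to $N_S^q$. For large $\tau$, therefore, $\nu(N^q|U_c)$ is at most the nullity of $N_S^q$. With all other entries fixed, the same bound holds for almost every choice of the entries between leaves. Now apply (1) and Fubini's theorem. ∎

The next lemma is pure linear algebra. The form in it need not be Hermitian.

**Lemma 3.4.** *Let $Y=Y_1\oplus\dots\oplus Y_m$ have dimension $n\ge1$, with $n$ even if $\mathbb F=\mathbb R$. Suppose that $Y_1$ has the largest dimension $n_1$, and that a form $N$ on $Y$ satisfies $\nu(N|Y_1)\le n-n_1$. Then $N+H$ is nondegenerate for some Hermitian form $H$ that vanishes on every $Y_i\times Y_i$.*

*Proof.* Suppose first that $n_1\le n/2$. Number a basis of $Y$ block by block, and join $i$ to $i\pm\lfloor n/2\rfloor$ modulo $n$. The resulting graph is a perfect matching or an odd cycle, and has no edge within a block. Its adjacency matrix is invertible, so a large multiple of it serves as $H$.

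Now suppose that $n_1>n/2$, and put $j=n-n_1$ and $t=n-2j$. Then $N|Y_1$ has rank at least $t$, and $t$ is even if $\mathbb F=\mathbb R$. We claim that $N$ is nondegenerate on some $t$-dimensional $Y_0\subseteq Y_1$. Starting from $Y_1$, we lower the dimension while keeping the rank at least $t$:

- If the current form is degenerate, pass to a hyperplane that misses one left null vector and one right null vector. The rank is unchanged.
- If it is nondegenerate, with matrix $C$, its restriction to $\ker X^*$ is nondegenerate whenever $X^*C^{-1}X$ is invertible. A single column $X$ works unless $\mathbb F=\mathbb R$ and $C$ is skew-symmetric. In that case two columns work, and the current dimension, being even, is at least $t+2$.

This proves the claim. Let $H_0$ have null space $Y_0$ and pair a basis of a complement of $Y_0$ in $Y_1$ with a basis of $Y_2\oplus\dots\oplus Y_m$. The coefficient of $\tau^{2j}$ in $\det(N+\tau H_0)$ is $\pm\det(N|Y_0)\ne0$. Take $H=\tau H_0$ with $\tau$ large. ∎

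**Lemma 3.5.** *For almost every $G$, the following holds for every forest $F$ and every $q$. Let $Y\subseteq U_F$ be $\Gamma_F$-invariant, of even dimension if $\mathbb F=\mathbb R$, and suppose that $N^q|Y$ is degenerate. Then $F$ has a root $c$ for which $Y_c=Y\cap U_c$ satisfies*

$$\nu(N^q|Y_c)>\dim Y-\dim Y_c.$$

*Proof.* Fix the entries of $G$ inside each tree of $F$, outside the exceptional sets of Lemmas 3.1 and 3.2. This fixes $M_F$, the finitely many subspaces $Y=\bigoplus_cY_c$, and the forms $N^q|Y_c$. By varying the entries between different trees, we can add to $N^q|Y$ any Hermitian form that vanishes on all $Y_c\times Y_c$.

If the stated inequality fails for every $c$, Lemma 3.4 shows that $\det(N^q|Y)$ is a nonzero polynomial in these entries. Discard its zero set for each such $Y$. ∎

**Theorem 3.6.** *Let $\mathfrak D$ be separated. Suppose that $\mathbb F=\mathbb C$, or that $\mathbb F=\mathbb R$ and every tree in $\mathfrak D$ is leafy. Then, for systems with independent rows, the iterates generically determine the solution set and the skeleton. In particular, they determine the set of interior hyperplanes.*

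*Proof.* Take two systems, on designs in $\mathfrak D$, that lie outside all the exceptional sets above and have the same iterates. Primes refer to the second. By Lemma 2.2 they have the same $V$, the same $W$ and the same solution set.

Identify each coordinate space with $V$, by $e_v\mapsto a_v$ and $e_v\mapsto a_v'$ respectively. By Lemma 2.1, the forms $M$ and $M'$ both become $W$, and the forms $G$ and $G'$ both become the Euclidean inner product. Hence the forms $N^q$ and the operation $Y\mapsto Y^\circ$ are the same for the two systems.

*The root.* By (6), $N^{r'}$ is degenerate on $V$. Lemma 3.3(1) gives $\theta_{r'}=\theta_v$ for some $v\succeq r$, so $\theta_r\trianglelefteq\theta_{r'}$. By symmetry $\theta_r=\theta_{r'}$, and so $N^r=N^{r'}$. The kernel of this form is a line containing $a_r$ and $a'_{r'}$. The two roots therefore have the same label.

In both systems, $\{y\in V:a_r^*Wy=0\}$ is the span of the remaining rows. By (5), $U_{\mathcal V\setminus\{r\}}=U'_{\mathcal V'\setminus\{r'\}}$.

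It now suffices to prove that whenever $U_F=U'_{F'}$, the interior vertices of $F$ and $F'$ form isomorphic labelled forests. We use induction on $\dim U_F$. If this dimension is zero, neither forest has an interior vertex.

*Matching one subtree.* Let $n$ be the largest dimension of a space $U_c$ or $U'_c$, over the interior roots of both forests. Among the roots attaining $n$, choose $q$ with $\theta_q$ least in the order $\trianglelefteq$. By symmetry, assume that $q\in F'$, and put $Y=U'_q$.

The space $Y$ has the $M$-orthogonal complement $U'_{F'\setminus T_q}\oplus R_F$ in $\mathbb F^F$, so it is $\Gamma_F$-invariant. Its dimension is even in the real case, because $M-M^*$ is nondegenerate on it. By (6), $a_q'\in\ker(N^q|Y)$. Lemma 3.5 therefore supplies a root $c$ of $F$. This root is interior, since $Y_c\ne0$.

Put $K=\ker(N^q|U_c)$. Each $y\in\ker(N^q|Y_c)$ defines a conjugate-linear functional $z\mapsto z^*N^qy$ on $U_c/Y_c$, which vanishes exactly when $y\in K$. Thus

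$$n-\dim Y_c<\nu(N^q|Y_c)\le\dim U_c-\dim Y_c+\dim(Y_c\cap K).$$

We know that $\dim U_c\le n$ and, by Lemma 3.3(2), that $\dim K\le1$. Hence $\dim U_c=n$, and $K$ is a line contained in $Y_c$.

Since $K\ne0$, Lemma 3.3(2) also gives $\theta_c\trianglelefteq\theta_q$. The choice of $q$ forces $\theta_c=\theta_q$, so $(p_c,\omega_c)=(p_q,\omega_q)$. By (6), $K=\mathbb Fa_c$.

The invariant subspace $Y_c$ thus contains the cyclic vector $a_c$. It follows that $Y_c=U_c$, and then $Y=U_c$ by dimension. Consequently $a'_q\in K$, and $c$ and $q$ have the same label.

*Removing the matched vertices.* Taking the $M$-orthogonal complement of $Y$ in $U_F$ gives

$$U_{F\setminus T_c}=U'_{F'\setminus T_q}.$$

Next put $Z=\{y\in Y:a_c^*Wy=0\}$. By (4), $Z=U_c\cap\mathbb F^{T_c\setminus\{c\}}$, and this contains $U_{T_c\setminus\{c\}}$ by Lemma 3.1(1). The same holds in the second system. So (5) gives

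$$U_{T_c\setminus\{c\}}=Z^\circ=U'_{T_q\setminus\{q\}}.$$

Applying the induction hypothesis to these two equalities completes the proof. ∎

## 4. Leaf Subnetworks

We now determine what is revealed about the leaves. For $u\in\mathcal I$, put

$$B_u=\sum_{\ell\in T_u\cap\mathcal L}\theta_\ell E_\ell,\qquad B=B_r.$$

The *profile* of a system consists of $B$ and the skeleton, with the additional label $B_uE_u$ at each interior vertex $u$.

**Proposition 4.1.** *For every design and every system, the profile determines $P$. Conversely, $P$ and the skeleton determine the profile.*

*Proof.* Substituting (3) for the leaves into $Px=x-\sum_vp_v\gamma_va_v$ gives

$$Px=x-Bx-\sum_{u\in\mathcal I}(p_uI-B_uE_u)\gamma_ua_u.$$

By (3), the vectors $\gamma_ua_u$ depend only on $x$ and the skeleton. This proves the first assertion.

For the second, (2) shows that the leaf rows span

$$V_0=\{y\in V:a_u^*Wy=0\text{ for all }u\in\mathcal I\}.$$

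Lemma 2.1 gives

$$BWa_\ell=a_\ell\quad(\ell\in\mathcal L),\qquad p_uBWa_u=B_ua_u\quad(u\in\mathcal I).$$

Since $B$ vanishes on $V_0^\perp$, the first identity shows that $B$ is the inverse of the compression of $W$ to $V_0$, extended by zero. The second identity then gives $B_uE_u$. ∎

Combining this with Lemma 2.2 and Theorem 3.6 yields a complete description.

**Theorem 4.2.** *Assume the hypotheses of Theorem 3.6. Outside a null set for each design, two systems produce the same $x^{(1)},\dots,x^{(k+1)}$ if and only if they have the same solution set and the same profile. In that case all later iterates agree as well.*

**Corollary 4.3.** *Let $\mathfrak D$ be a single separated design and let $\mathbb F=\mathbb C$. The iterates generically determine the set of all $k$ hyperplanes if and only if no two leaves have the same parent. The "if" part also holds for $\mathbb F=\mathbb R$ when the tree is leafy.*

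*Proof.* Suppose that no two leaves are siblings. Discard the null set on which some leaf row is orthogonal to the row of its parent. We recover the operators $\theta_\ell E_\ell$ from the profile, working from the bottom of the skeleton upward.

At $u$, subtract from $B_ua_u$ the contributions of the leaves already found below $u$. The remainder $\rho$ is zero if $u$ has no leaf child. If $u$ has the leaf child $\ell$, then $\rho=\theta_\ell E_\ell a_u\ne0$, and

$$\theta_\ell E_\ell=\frac{\rho\rho^*}{a_u^*\rho}.$$

Conversely, let $\ell,\ell'$ be sibling leaves, and put $C=\theta_\ell E_\ell+\theta_{\ell'}E_{\ell'}$. Apply the unitary $e^{i\tau C}$ to $a_\ell$ and $a_{\ell'}$. Their span is preserved, so we can adjust $b_\ell$ and $b_{\ell'}$ to preserve the solution set. The operator $C$ is preserved too, and hence so are the profile and all iterates.

If $a_\ell^*a_{\ell'}\ne0$, then $E_\ell$ does not commute with $C$, so it moves along a nonconstant analytic curve. These transformations form a flow of diffeomorphisms of the space of systems. By Fubini's theorem, almost every orbit avoids a given null set for almost every $\tau$. Discarding a null set therefore cannot remove the ambiguity. ∎

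## 5. Rescaled Parameters

Multiplying all parameters by a common factor $s$ is a natural way to tune the algorithm, and this scaling is considered in [1, Theorem 3.4]. We show that two values of $s$ make the reconstruction explicit. No separation or leafiness is assumed in this section.

Let $h(v)$ be the number of edges in a longest path from $v$ down to a leaf. For interior $u$, put

$$\sigma_u^2=\frac{\theta_u}{p_u^2}\sum_v\theta_v|a_v^*a_u|^2,$$

where the sum runs over the children $v$ of $u$ with $h(v)=h(u)-1$.

**Theorem 5.1.** *Consider any design and any real or complex system with independent rows. Suppose that no row is orthogonal to the row of its parent, and that interior vertices of equal height have distinct $\sigma_u$. Given only $s_1\ne s_2$ in $(0,\infty)$ and the operators $P^{s_1\omega}$ and $P^{s_2\omega}$, one can compute the profile with $O(k)$ matrix products, inversions and singular value decompositions.*

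Both hypotheses hold for almost every system, since different $\sigma_u^2$ are nonconstant polynomials in disjoint sets of entries of $G$. By Lemma 2.2, two runs of $k+1$ iterations supply the two operators for almost every system.

*Proof.* By Lemma 2.1, the inverse of $I-P^{s\omega}$ on its range $V$ is $s^{-1}W_0+W_1$. Here $W_0$ and $W_1$ correspond to the diagonal and off-diagonal parts of $M$. Two values of $s$ give both operators.

The vectors $f_v=\sqrt{\theta_v}\,a_v$ form an orthonormal basis of $V$ for the known inner product $\langle x,y\rangle_0=y^*W_0x$. The known operator $L=W_0^{-1}W_1$ acts by

$$Lf_u=\frac1{p_u}\sum_{v\succ u}(f_v^*f_u)f_v.$$

Let $V_j=\operatorname{span}\{f_v:h(v)=j\}$, so that $LV_j\subseteq V_0\oplus\dots\oplus V_{j-1}$. Let $L_j:V_j\to V_{j-1}$ be the corresponding block of $L$. For $h(u)=j\geq1$, the vector $L_jf_u$ involves only children of $u$. These vectors are therefore orthogonal for $\langle\cdot,\cdot\rangle_0$, and their norms are $\sigma_u>0$.

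In particular, every $L_j$ is injective. Looking at the highest nonzero component of a vector, we find that

$$\ker L^j=V_0\oplus\dots\oplus V_{j-1}.$$

Thus $V_j$ is computable as the $\langle\cdot,\cdot\rangle_0$-orthogonal complement of $\ker L^j$ in $\ker L^{j+1}$, and $L_j$ is computable as well. Its singular values $\sigma_u$ for this inner product are distinct. Its right singular vectors are therefore the $f_u$, up to scalars of modulus one.

The labels are now given by

$$\theta_u=\|f_u\|^2,\qquad E_u=\frac{f_uf_u^*}{\theta_u},\qquad p_u=\frac{f_u^*L_jf_u}{\sigma_u^2},\qquad \omega_u=\frac{\theta_u}{p_u}.$$

The relation $f_v^*W_1f_u\ne0$ implies $u\prec v$, and it holds whenever $v$ is a child of $u$. Its transitive closure on $\mathcal I$ is therefore the order of the skeleton. The formulas in the proof of Proposition 4.1 give the rest of the profile. ∎

## 6. Examples

We close with a case in which one run gives an explicit reconstruction, followed by examples that show the role of the hypotheses.

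**The classical algorithm.** Let the design be a known, separated path, over either field. By (6) and Lemma 3.3(1), for almost every system the first row spans the kernel of

$$W+(\omega_r-1)W^*-I$$

on $V$. The remaining rows span $\{y\in V:a_r^*Wy=0\}$. Restricting the forms to this subspace and repeating recovers all the equations in order.

**Consecutive reflections.** Condition (2) of Definition 1 cannot be dropped. Let $v$ be the only child of $u$, with $\omega_u=\omega_v=2$. These two rows enter $P$ only through the unitary $Q=(I-2E_v)(I-2E_u)$. Applying $e^{\tau(Q-Q^*)}$ to both rows preserves their span and $Q$. It moves $E_u$ whenever $a_u^*a_v\ne0$. As in Corollary 4.3, the interior equations are not generically determined.

**Real strings.** A root carrying any number of strings of two vertices is a leafy tree without sibling leaves. For a separated design on it, Corollary 4.3 recovers all the equations of a generic real system. Strings of three vertices behave differently.

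**Proposition 6.1.** *Let $\mathbb F=\mathbb R$, and let the tree consist of a root carrying $m\ge8$ strings of three vertices each. For every choice of weights and parameters, the iterates do not generically determine the set of interior hyperplanes.*

*Proof.* We first show that the derivative of $A\mapsto P$ is nowhere injective. Put $F=\mathcal V\setminus\{r\}$ and $n=3m$. Fix $a_r$ and the span $V_F$ of the other rows. Those rows then range over a manifold of dimension $n^2-n$.

We have $P=P_F(I-\omega_rE_r)$, where $P_F$ is the iteration operator of the forest. As in Lemma 2.1, $P_F$ is determined by the inverse $W_F$ of $I-P_F$ on $V_F$, and $W_F$ is congruent to $M_F$. The skew part of $M_F$ is a direct sum of $m$ real skew-symmetric matrices of order three, so its nullity is at least $m$. The real $n\times n$ matrices whose skew part has nullity at least $m$ form an algebraic set of dimension $n^2-\binom m2$. Since $\binom m2>3m=n$, the derivative cannot be injective.

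A smooth map whose derivative is nowhere injective cannot be finite-to-one on a set of full measure. To see this, apply the constant rank theorem where its rank is largest, and then Fubini's theorem.

Suppose now that the interior hyperplanes were generically determined. By Fubini's theorem, we can fix $x^S$ so that $(A,Ax^S)$ avoids the exceptional set for almost every $A$. For these systems, $P$ determines the iterates, and hence the interior rows up to signs and order. The first part of the proof of Corollary 4.3 uses only the profile, so together with Proposition 4.1 it then gives the leaf rows up to sign. This makes $A\mapsto P$ finite-to-one on a set of full measure, a contradiction. ∎

**Remark 6.2.** A list of $k$ hyperplanes in $\mathbb F^d$ depends on $kd$ scalars. The same dimension argument shows that fewer than $k$ iterations cannot generically determine all of them. So the count $k+1$ in Corollary 4.3 is within one of optimal.

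If dependent rows are allowed and $k>d+1$, no run with fixed parameters determines all the hyperplanes, because the iteration map has only $d^2+d$ coefficients. We do not know which individual equations remain recoverable in that case, and we make no claim about stability under rounding.
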